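\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PY}{\mathcal{P}(\mathbf{Y})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{From conformal p-values to calibrated probabilities:\\
  the cost for any fixed number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper finds how many IID observations are needed to turn conformal p-values
  for a fixed number $K$ of classes into a randomized probabilistic prediction
  with small Brier regret $r$ and calibration error $\eta\le\sqrt r$.
  Regret is measured against the best monotonic transformation of the p-values,
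  and calibration is marginal over the training sequence, as in Venn prediction.
  The minimax sample size is $r^{-K/2}/\max(r,\eta)$ to within a factor of $O(\ln(1/\eta))$,
  and it is $r^{-K/2-1}\ln(1/\eta)$ to within a constant factor when $\eta\le r^K$.
  For $\eta\ge r$ the data-generating distribution is arbitrary.
  For $\eta<r$ it must satisfy a nonsingularity condition,
  and the prediction then coincides, with probability at least $1-\eta$,
  with all predictions of an exactly valid multiprobabilistic predictor.
\end{abstract}

\section{Introduction}

A conformal transducer attaches a p-value to every possible label of a test object,
whereas a decision maker usually wants one probability distribution on the labels.
Vovk, Petej, and Fedorova \cite{VPF} proposed to obtain it
by applying an increasing function to each p-value and normalizing.
They supported their method by an optimality theorem for idealized p-values,
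a heuristic derivation of the increasing functions, and experiments with ten classes.
They also pointed out its drawback: the probabilities come with no guarantee of validity.
Venn predictors have such a guarantee, but they output several distributions,
and merging these into one destroys it.

This paper determines the cost of restoring validity.
Suppose there are $K$ classes.
We ask for a single probability distribution whose expected Brier loss
exceeds that of the best monotonic transformation of the p-values by at most $r$,
and whose marginal calibration error is at most $\eta\le\sqrt r$
(Sect.~\ref{sec:criteria}).
For fixed $K$ and small $r$, the number of labelled observations needed is
\begin{equation}\label{eq:law}
  n\approx\frac{1}{r^{K/2}\,\eta}\quad\text{if }r\le\eta\le\sqrt r,
  \qquad\qquad
  n\approx\frac{\ln(1/\eta)}{r^{K/2+1}}\quad\text{if }\eta<r
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower} in Sect.~\ref{sec:optimal}).
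The first range needs no assumption beyond IID.
The second needs the p-values to be informative,
which holds, for example, when every label has positive probability
and the p-values are valid with small observed fuzziness in each class.
The upper and lower bounds differ by a factor of $O(\ln(1/\eta))$ in general,
and by a constant factor when $\eta\le r^K$.
In the second range the prediction also agrees, with probability at least $1-\eta$,
with an exactly valid multiprobabilistic predictor.

The exponents in \eqref{eq:law} have a geometric source.
Divide the objects into categories, each with its own forecast.
A category surrounded in the simplex by nearby categories
can have its calibration repaired cheaply, by borrowing observations from them.
Only categories that face a gap are expensive,
and no distribution can have many categories facing wide gaps.
The predictor based on this idea is defined in Sect.~\ref{sec:calibration}
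and analyzed in Sect.~\ref{sec:analysis}.
In Sect.~\ref{sec:lower} we show that the hardest distributions
are carried by stacks of parallel layers in the first range and by a sphere in the second.

The results are theoretical.
The constants depend on $K$ and on the degree of informativeness, and are not optimized.
We do not treat log loss, or calibration conditional on the training sequence.

\subsection*{Comparisons with related work}

Our notion of validity is that of Vovk and Petej \cite{VP}, Theorem~1,
and we use their argument of conditioning on the observations
while forgetting which one is the test observation.
Van der Laan and Alaa \cite{LA} extend Venn prediction to general loss functions
and stress the distinction between marginal and conditional calibration.
In both papers exact validity belongs to a set of predictions.

The standard distribution-free way to obtain a single calibrated prediction
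is histogram binning \cite{ZE,GPR}.
A grid fine enough for regret $r$ has about $r^{-(K-1)/2}$ bins,
and the usual bound on the calibration error then asks for
$n\approx r^{-(K-1)/2}\eta^{-2}$.
That bound holds even conditionally on the training sequence.
For marginal calibration, \eqref{eq:law} improves on it by a factor of about $\sqrt r/\eta$
in the first range, and makes the dependence on $1/\eta$ logarithmic in the second.

Hu, Tian, and Yang \cite{HTY} show that online binary recalibration
with calibration error $\varepsilon$ and regret $\varepsilon^2$
takes $\Theta(\varepsilon^{-3})$ rounds.
Their data are adversarial and their calibration error is empirical,
so the results are not directly comparable,
but their rate agrees with the corner $K=2$, $\eta=\sqrt r$ of \eqref{eq:law}.
Their lower bound, like our first one, uses a grid of conditional probabilities.

Several of our tools are classical:
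randomized rounding of forecasts \cite{KF},
steering a vector by feedback \cite{Blackwell} with an exponential potential \cite{Spencer},
Assouad's method \cite{Tsybakov},
and the perturbation of a ball by small caps, familiar from the estimation of convex sets \cite{KT}.

\section{Criteria of validity and efficiency}
\label{sec:criteria}

The label space is $\mathbf{Y}=\{1,\dots,K\}$, where $K\ge2$, and we set $d:=K-1$.
The probability measures on $\mathbf{Y}$ form the simplex $\PY\subseteq\mathbb{R}^K$
with vertices $e_1,\dots,e_K$.
We write $|\cdot|$ for the Euclidean (for matrices, Frobenius) norm
and $\|\cdot\|$ for the operator norm.

A conformal transducer, trained on separate data, is fixed throughout.
We identify each object with its system of p-values,
so an object is a vector $x=(x^1,\dots,x^K)\in[0,1]^K$.
No property of these p-values is assumed unless stated.
The $n$ training observations and the test observation $(X,Y)$
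are drawn independently from an unknown distribution $Q$ on $[0,1]^K\times\mathbf{Y}$.

A \emph{probabilistic predictor} maps the training sequence, the test object,
and independent random numbers to a prediction $P\in\PY$.
Its \emph{calibration error} and \emph{regret} are
\[
  \CE:=\Expect\bigl|\Expect(e_Y\mid P)-P\bigr|,
  \qquad
  \Reg:=\Expect|e_Y-P|^2-\inf_{c}\Expect|e_Y-c(X)|^2,
\]
where $c(x)=(c_1(x^1),\dots,c_K(x^K))$ and the $c_y:[0,1]\to[0,1]$ are (weakly) increasing.
The expectations cover the training sequence and the random numbers as well.
If $Q(y\mid x)$ is an increasing function of the p-value for $y$,
as it is for the optimal idealized transducers of \cite{VPF}, Theorem~1,
the infimum is the Bayes loss.
We will use the identity
\begin{equation}\label{eq:dual}
  \CE=\sup_{|\varphi|\le1}\Expect\langle\varphi(P),e_Y-P\rangle ,
\end{equation}
where $\varphi:\PY\to\mathbb{R}^K$ is measurable.

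A \emph{multiprobabilistic predictor} outputs $K$ predictions $P_1,\dots,P_K\in\PY$.
It is \emph{valid} if $\Expect(e_Y\mid P_Y)=P_Y$ a.s.\ under every $Q$.
Its output is \emph{sharp} if $P_1=\dots=P_K$.
For a valid predictor and any prediction $P$, \eqref{eq:dual} gives
\begin{equation}\label{eq:sharp}
  \CE(P)\le3\Prob(P\ne P_Y).
\end{equation}

We call $Q$ \emph{$\kappa$-informative} if the smallest singular value
of the $K\times K$ matrix $M:=\Expect e_YX^{\top}$ is at least $\kappa$.

\begin{remark}
  Idealized label-conditional p-values satisfy $\Expect(X^y\mid Y=y)=1/2$.
  Suppose each label has probability at least $\pi$ and, in each class $y$,
  the expected observed fuzziness $\Expect(\sum_{y'\ne y}X^{y'}\mid Y=y)$
  is at most $1/2-\beta$, where $\beta>0$.
  Then the rows of $M$ are diagonally dominant with margin $\pi\beta$,
  and so $Q$ is $(\pi\beta/\sqrt K)$-informative.
  Some such condition is needed for very small calibration errors.
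  If the object is constant, $\CE$ is the error of estimating the distribution of $Y$,
  which is of order $n^{-1/2}$ in the worst case.
\end{remark}

\section{Optimal sample size}
\label{sec:optimal}

\begin{theorem}\label{thm:upper}
  For every $K\ge2$ and $\kappa\in(0,1]$ there are $C,r_0>0$ such that,
  whenever $0<r\le r_0$, $0<\eta\le\sqrt r$, and
  \[
    n\ge\frac{C\ln(1/\eta)}{r^{K/2}\max(r,\eta)},
  \]
  there is a probabilistic predictor $P$ with the following properties.
  \begin{enumerate}
  \item[(a)]
    Under every $Q$, $\Reg\le r$ and $\CE\le\max(r,\eta)$.
  \item[(b)]
    Under every $\kappa$-informative $Q$, $\CE\le\eta$.
  \item[(c)]
    If $\eta\le r$, there is a valid multiprobabilistic predictor such that
    $\Prob(P_1=\dots=P_K=P)\ge1-\eta$ under every $\kappa$-informative $Q$.
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
  For every $K\ge2$ there are $c,\kappa_0,r_0>0$ and a $\kappa_0$-informative distribution $Q_0$
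  such that the following holds for $0<r\le r_0$ and $0<\eta\le\sqrt r$.
  \begin{enumerate}
  \item[(a)]
    If a probabilistic predictor has $\Reg\le r$ and $\CE\le\eta$
    under every $\kappa_0$-informative $Q$, then $n\ge c\,r^{-K/2}/\max(r,\eta)$.
  \item[(b)]
    If, in addition, $\eta\le r^K$, then $n\ge c\,r^{-K/2-1}\ln(1/\eta)$.
  \item[(c)]
    Let $\eta\le r^{4K}$.
    If a valid multiprobabilistic predictor is, under $Q_0$,
    sharp with probability at least $1-\eta$ and has $\Reg(P_1)\le r$,
    then $n\ge c\,r^{-K/2-1}\ln(1/\eta)$.
  \end{enumerate}
\end{theorem}

Parts (c) of the two theorems quantify the dilemma raised in \cite{VPF}.
Fix $\kappa\le\kappa_0$, let $n$ be large, and let $L\ge8\ln n$ with $L/n$ sufficiently small.
Consider the exactly valid predictors that are sharp with probability at least $1-e^{-L}$
under all $\kappa$-informative distributions.
Their minimax regret over these distributions is, to within constant factors,
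\[
  (L/n)^{2/(K+2)}.
\]
The lower bound already holds at the single distribution $Q_0$,
even for a predictor designed for $Q_0$.

\section{Calibration of p-values into probabilities}
\label{sec:calibration}

It suffices to prove Theorem~\ref{thm:upper} with $O(r)$, $O(\max(r,\eta))$, and $O(\eta)$
in place of the stated bounds, since $r$ and $\eta$ can then be divided by the same large constant.
Set
\[
  \delta:=\sqrt r,\quad
  \epsilon:=\max(r,\eta),\quad
  t:=r/\epsilon,\quad
  \sigma^2:=\delta^K\epsilon,\quad
  \alpha:=\sigma^2/\delta^2 .
\]
Then $r\le\epsilon\le\delta\le t\le1$ and $\sigma^2\le\delta^3$, and
\begin{equation}\label{eq:budget}
  \delta^{-d}\sigma^2\le r,\qquad \delta^{-d}\sigma^2/\delta=\epsilon .
\end{equation}
Let $N:=\lceil A\ln(1/\eta)/\sigma^2\rceil$.
The construction and its analysis involve an integer $k$ depending only on $K$,
then a small $\gamma>0$, and then a large $A$, chosen in this order.
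Constants in $O(\cdot)$ depend only on $K$ and $\kappa$, and not on $\gamma$ or $A$.
We assume that $r$ is sufficiently small.

We use $6N-1$ training observations.
The first $3N$ form three \emph{pilot} parts $D_0,D_1,D_2$ of size $N$.
The test observation is inserted among the other $3N-1$
at a uniformly random position $I\in\{1,\dots,3N\}$.
The resulting sequence $(x_i,y_i)_{i=1}^{3N}$ is cut into three \emph{blocks} of size $N$.
We order the blocks cyclically and write $B^+$ for the block after $B$.
For a pilot part or block $D$ and a function $f$ of the object, put
\[
  S_D(f):=\frac1N\sum_{(x,y)\in D}f(x)e_y,\qquad S(f):=\Expect f(X)e_Y .
\]
The sum of the coordinates of a vector $v$ is denoted $\Sigma(v)$.

The plan is to divide each of the $3N$ observations between categories,
without using its own label,
so that the label frequencies in each category match the forecast attached to it.

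\subsection*{Cells}

For each $y$, fit an increasing function $\hat c_y:[0,1]\to[0,1]$ on $D_0$
by least squares regression of the indicator of the label $y$ on $x^y$.
Let $g(x)$ be the Euclidean projection of $(\hat c_y(x^y))_y$ onto $\PY$.
Round each of the first $d$ coordinates of $g(x)$ to an adjacent multiple of $\delta$,
randomly and without bias, and adjust the last coordinate to keep the sum equal to $1$.
The random numbers are drawn independently for each observation
and are from now on regarded as part of its object.
The level sets of the rounded function are the \emph{primary cells};
there are $O(\delta^{-d})$ of them.

A primary cell containing a fraction less than $\alpha$ of $D_1$
becomes a \emph{light cell}, with weight $w_j:=\alpha$.
For each other primary cell, average $e_y$ over its observations in $D_1$
and round the first $d$ coordinates of the average down to multiples of $\delta$.
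Primary cells giving the same point $z_j\in[0,1]^d$ are merged into one \emph{heavy cell}.
Its weight $w_j$ is the largest of $\alpha,2\alpha,4\alpha,\dots$
that does not exceed the fraction of $D_1$ in it.
The light and heavy cells $G_j$ partition the object space.

\subsection*{Neighbours}

For each weight $w$ and each line parallel to a coordinate axis of $\mathbb{R}^d$,
list in order the heavy cells with $w_j=w$ whose points $z_j$ lie on that line.
The cells $k$ places before and $k$ places after $j$ in such a list are \emph{neighbours} of $j$.
A cell has at most $2d$ neighbours, and the relation is symmetric.
A heavy cell $j$ is \emph{interior} if it has all $2d$ neighbours
and the largest distance $t_j$ from $z_j$ to their points is at most $t$.
For every cell put
\[
  a_j:=\sigma\sqrt{w_j},\qquad
  b_j:=\begin{cases}\sigma^2/\delta&\text{if $j$ is interior}\\ a_j&\text{otherwise.}\end{cases}
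\]
Since $w_j\ge\alpha$, we have $\sigma^2/\delta\le b_j\le a_j\le\delta w_j$.

The next lemma holds for all data and is the source of the exponents in \eqref{eq:law}.

\begin{lemma}\label{lem:geometry}
  $\sum_jb_j=O(\epsilon)$ and $\sum_{j\text{ interior}}t_ja_j=O(r)$.
\end{lemma}

\begin{proof}
  Interior and light cells have $b_j=\sigma^2/\delta$,
  so by \eqref{eq:budget} they contribute $O(\epsilon)$ to the first sum.
  Put $\Omega:=\delta^{1-d}/t$, so that $\sigma\sqrt\Omega=\epsilon$, and fix a weight $w$.
  There are at most $1/w$ heavy cells of this weight, and they lie on $O(\delta^{1-d})$ lines.
  On each line, the distances between entries $k$ places apart sum to at most $k$.
  Therefore at most $2k+2k/t$ cells on the line
  lack a neighbour on it or have one farther than $t$.
  It follows that the number of non-interior heavy cells of weight $w$ is $O(\min(\Omega,1/w))$.
  The same bound on the distances, together with $t_j\le t$, gives
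  \[
    \sum_{j\text{ interior},\,w_j=w}t_j
    =O\bigl(\min(\delta^{1-d},t/w)\bigr)
    =O\bigl(t\min(\Omega,1/w)\bigr).
  \]
  Multiply both bounds by $\sigma\sqrt w$ and sum over $w=\alpha,2\alpha,\dots$.
  As $\sum_w\sqrt w\min(\Omega,1/w)=O(\sqrt\Omega)$,
  the sums are $O(\epsilon)$ and $O(t\epsilon)=O(r)$, respectively.
\end{proof}

\subsection*{Categories and forecasts}

There is one \emph{category} for each cell,
and there are $K+1$ further \emph{core} categories $(0),(1),\dots,(K)$,
for which $w_j:=r$, $a_j:=\sigma\delta$, and $b_j:=\epsilon$.
Each category has the \emph{reserve} $\rho_j:=tb_j$.
The default division of an object $x$ is given by
\[
  f_{(0)}(x):=r,\qquad
  f_{(y)}(x):=r(1+x^y),\qquad
  f_j(x):=(1-\rho(x))1_{G_j}(x)+\rho_j\quad\text{for cells},
\]
where $\rho(x)$ is chosen to make $\sum_jf_j(x)=1$.
By Lemma~\ref{lem:geometry}, $\sum_j\rho_j=O(r)$, and so $0\le\rho(x)\le\delta$.
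In particular, $f_j\ge\rho_j$ for all categories.

The \emph{forecast} of category $j$ is
\[
  q_j:=\hat S_j/\hat v_j,\qquad\text{where }\hat S_j:=S_{D_2}(f_j),\quad\hat v_j:=\Sigma(\hat S_j).
\]
The \emph{defect} of a vector $v\in\mathbb{R}^K$ in category $j$ is $T_jv:=v-\Sigma(v)q_j$.
The map $T_j$ is linear, $\|T_j\|\le1+\sqrt K$, and $T_j\hat S_j=0$.
The default division of a block $B$ leaves the defects $h_j^B:=T_jS_B(f_j)$.
We cancel them in two stages, on the two other blocks.

\subsection*{Local correction}

For each block $B$ and interior cell $j$, choose numbers $\lambda_{jj'}^B\ge0$,
indexed by the neighbours $j'$ of $j$, such that
\begin{equation}\label{eq:local}
  \sum_{j'}\lambda^B_{jj'}(q_{j'}-q_j)=-h_j^B .
\end{equation}
We take the solution minimizing $\sum_{j'}(\lambda^B_{jj'}|z_{j'}-z_j|)^2$,
or zero if there is no solution.
Each observation $(x,y)$ in $B^+$ passes the amount $\lambda^B_{jj'}f_{j'}(x)/\hat v_{j'}$
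from category $j'$ to category $j$.
In total this moves the vector $(\lambda^B_{jj'}/\hat v_{j'})S_{B^+}(f_{j'})$ from $j'$ to $j$.
For every category $j$, define the \emph{residual}
\[
  R_j^B:=h_j^B+T_j(\text{the net vector moved into $j$ on $B^+$}).
\]
It depends only on the pilot parts, $B$, and $B^+$.

\subsection*{Global correction}

The second stage uses weights that act almost as if the labels were known.

\begin{lemma}\label{lem:inverse}
  Let $\psi$ be an $\mathbb{R}^K$-valued function of the object with $|\psi|\le\beta$,
  where $\beta\ge1$, and let $\nu:=1/(4\beta^2)$.
  Given $N$ observations $(x_i,y_i)$, one can define vectors $u_1,\dots,u_N$
  with $|u_i|\le32\beta\sqrt K$,
  each $u_i$ depending only on $\psi$, $x_i$, and the earlier observations,
  with the following property.
  If $\|\Expect e_Y\psi(X)^\top-\mathrm{Id}\|\le1/2$ and the observations are IID from $Q$,
  except that the label at one fixed position may be overwritten, then
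  \[
    F:=\mathrm{Id}-\frac1N\sum_{i=1}^Ne_{y_i}u_i^\top
    \qquad\text{satisfies}\qquad
    \Expect|F|\le\frac{128\sqrt K}{\nu N}\,e^{-\nu N/64}.
  \]
\end{lemma}

\begin{proof}
  Let $\omega:=\nu/(32\sqrt K)$ and $H(Z):=\sqrt{1+|Z|^2}$ for $K\times K$ matrices $Z$. Define
  \[
    Z_0:=\omega N\,\mathrm{Id},\qquad
    u_i^\top:=\frac{\nu}{\omega}\,\frac{\psi(x_i)^\top Z_{i-1}}{H(Z_{i-1})},\qquad
    Z_i:=Z_{i-1}-\omega e_{y_i}u_i^\top .
  \]
  Then $|u_i|\le32\beta\sqrt K$ and $F=Z_N/(\omega N)$.

  Consider one step $Z\to Z'$, with observation $(x,y)$.
  Write $H=H(Z)$, $H'=H(Z')$, and $s:=|Z|/H<1$.
  The gradient of the function $H$ is $Z/H$ and its Hessian has norm at most $1$. Hence
  \[
    H'-H\le-\nu\xi+\nu^2\beta^2s^2/2,
    \qquad\text{where }\xi:=\langle Z,e_y\psi(x)^\top Z\rangle/H^2 .
  \]
  Here $|\xi|\le\beta s^2$ always.
  If the observation is drawn from $Q$, then $\Expect\xi\ge s^2/2$ given the past,
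  and Hoeffding's lemma gives
  \[
    \Expect e^{H'-H}\le\exp(-\nu s^2/2+\nu^2\beta^2s^2)=e^{-\nu s^2/4}\le1-\nu s^2/8 .
  \]

  Put $U:=e^{H-1}-1$ and $\mu:=\min(1,H-1)$.
  We have $\mu/2\le s^2\le2\mu$ and $\mu/2\le1-e^{1-H}\le\mu$,
  and therefore $U/2\le e^{H-1}s^2\le4U$.
  A random step thus gives $\Expect U'\le(1-\nu/16)U$.
  At the exceptional step $H'-H\le s^2/2$, so $U'\le U+e^{H-1}s^2\le5U$.
  Initially $U\le e^{|Z_0|}=e^{\nu N/32}$, and so at the end $\Expect U\le6e^{-\nu N/32}$.
  Finally, $|Z|^2=H^2-1\le2U$, whence $\Expect|Z_N|\le4e^{-\nu N/64}$.
\end{proof}

Let $\hat M$ be the average of $e_yx^\top$ over $D_2$.
The global correction is made only if $\eta\le r$
and the smallest singular value of $\hat M$ is at least $\kappa/2$.
In this case $\epsilon=r$, $t=1$, and $\rho_j=b_j$.
For each block $B$, let $\phi:=(r\hat M)^{-1}\sum_jR_j^B$ and
\[
  \Delta_j^B:=
  \begin{cases}
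    -R_j^B&\text{if $j$ is a cell}\\
    -R_j^B+\phi^y\hat S_{(y)}&\text{if $j=(y)$, $y\in\mathbf{Y}$}\\
    -R_j^B-\Sigma(\phi)\hat S_{(0)}&\text{if $j=(0)$.}
  \end{cases}
\]
Since $\hat S_{(y)}-\hat S_{(0)}=r\hat Me_y$ and $\Sigma(R_j^B)=0$,
\begin{equation}\label{eq:Delta}
  \sum_j\Delta_j^B=0,\qquad T_j\Delta_j^B=-R_j^B .
\end{equation}
Apply Lemma~\ref{lem:inverse} to the third block $B^{++}$,
with $\psi(x)^\top:=x^\top\hat M^{-1}$ and $\beta:=2\sqrt K/\kappa$,
and call the resulting matrix $F_B$.
Each observation $i$ in $B^{++}$ adds $\langle u_i,\Delta_j^B\rangle$ to its share in category $j$.

Let $W_{ij}$ be the share of observation $i$ in category $j$ after both corrections.
The shares of each observation sum to $1$.
If one of them is negative, we reset all shares of that observation to $f_j(x_i)$.
Note that \emph{$W_{ij}$ does not depend on $y_i$}:
it uses only $x_i$, the pilot parts, the other two blocks,
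and earlier observations in the block of $i$.
Algorithm~\ref{alg} can therefore be run without the test label.

\begin{algorithm}[bt]
  \caption{Probabilistic predictor with local and global corrections}
  \label{alg}
  \begin{algorithmic}
    \renewcommand{\algorithmicrequire}{\textbf{Input:}}
    \renewcommand{\algorithmicensure}{\textbf{Output:}}
    \REQUIRE parameters $r,\eta,\kappa$; $6N-1$ training observations; a test object
    \ENSURE probabilistic prediction $P\in\PY$
    \STATE find the cells and their neighbours from $D_0$ and $D_1$
    \STATE find the forecasts $q_j$ from $D_2$
    \STATE insert the test object at a random position $I$ among the remaining observations
    \STATE compute its shares $W_{Ij}$ after the local and global corrections
    \STATE draw a category $J$ with probabilities $W_{Ij}$ and set $P:=q_J$
  \end{algorithmic}
\end{algorithm}

\section{Validity and efficiency of the predictor}
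\label{sec:analysis}

We need one standard fact.
Least squares over the increasing functions $[0,1]\to[0,1]$,
applied to $N$ IID pairs with values in $[0,1]^2$,
has expected square loss within $O(N^{-2/3})$ of the best function in this class,
uniformly in the distribution.
This is the local Rademacher bound for convex classes (\cite{BBM}, Corollary~5.3)
combined with the bound $O(1/\varepsilon)$ on the entropy of monotonic functions
(\cite{VW}, Theorem~2.7.5).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Let $\mathcal{F}$ be generated by the pilot parts and the sequence $(x_i,y_i)_{i=1}^{3N}$.
  The observations are IID, so $I$ is uniform given $\mathcal{F}$. Hence
  \begin{equation}\label{eq:V}
    \Prob(J=j,\,Y=y\mid\mathcal{F})=V_j^y,
    \qquad\text{where }V_j:=\frac1{3N}\sum_iW_{ij}e_{y_i}.
  \end{equation}

  \emph{Good data.}
  Call the data \emph{good} if
  \begin{equation}\label{eq:good}
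    |S_D(f)-S(f)|\le\gamma\sigma\sqrt{\Expect f(X)+\sigma^2}
  \end{equation}
  holds in the following cases:
  $D=D_1$ and $f$ is the indicator of a primary cell;
  $D$ is $D_2$ or a block, and $f$ is some $f_j$ or a coordinate $x\mapsto x^y$.
  (In $S(f)$ and $\Expect f(X)$ the function $f$ is held fixed.)
  In each case $f$ takes values in $[0,1]$ and is determined by data independent of $D$.
  There are $O(\delta^{-d})=O(\eta^{-d})$ cases.
  By Bernstein's inequality, for large $A$ the data are good with probability at least $1-\eta^2$.
  This remains true if one label in the blocks is overwritten,
  since that changes $S_D(f)$ by at most $\sqrt2/N$.
  In the next three steps the data are assumed good.

  \emph{Cells and forecasts.}
  For a primary cell $G$, the right-hand side of \eqref{eq:good}
  is at most $2\gamma\delta\max(Q(G),\alpha)$.
  So a light cell has probability at most $2\alpha$.
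  Any other primary cell has probability within a factor of $2$ of its fraction of $D_1$,
  and its mean $\Expect(e_Y\mid X\in G)$ is within $\delta$ of the average over $D_1$.
  Let $\theta_j:=\Expect(e_Y\mid X\in G_j)$ (arbitrary in $\PY$ if $Q(G_j)=0$).
  For a heavy cell, it follows that $w_j/2\le Q(G_j)\le4w_j$
  and that the first $d$ coordinates of $\theta_j$ form a point within $(\sqrt d+1)\delta$ of $z_j$.
  Moreover, the means of its primary cells are within $O(\delta)$ of $\theta_j$.

  All categories have $\Expect f_j(X)\le5w_j$ and $\sigma^2\le w_j$. Therefore, for every block $B$,
  \begin{equation}\label{eq:dev}
    |S_B(f_j)-\hat S_j|=O(\gamma a_j),\qquad |h_j^B|=O(\gamma a_j).
  \end{equation}
  For a heavy cell, \eqref{eq:good}, $\rho(x)\le\delta$, and $\rho_j\le\delta w_j$
  give $|\hat S_j-S(1_{G_j})|\le8\delta w_j$.
  Hence $w_j/4\le\hat v_j\le5w_j$,
  and the first $d$ coordinates of $q_j$ form a point within $C_1\delta$ of $z_j$.
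  The constant $C_1$ depends only on $K$, and not on $k$.
  We set $k:=\lceil4C_1\sqrt d\,\rceil$.

  \emph{The local correction.}
  Let $j$ be interior and write $s_{jj'}:=|z_{j'}-z_j|\ge k\delta$.
  Restricted to their first $d$ coordinates,
  the $2d$ vectors $(q_{j'}-q_j)/s_{jj'}$ are within $1/(2\sqrt d)$
  of the $2d$ signed basis vectors of $\mathbb{R}^d$.
  The support function of their convex hull is thus at least $1/(2\sqrt d)$ on the unit sphere,
  so the hull contains the ball of this radius about the origin.
  Both sides of \eqref{eq:local} have coordinate sum zero,
  so \eqref{eq:local} is solvable, and the chosen solution satisfies
  \begin{equation}\label{eq:lambda}
    \sum_{j'}\lambda^B_{jj'}s_{jj'}=O(|h_j^B|)=O(\gamma a_j).
  \end{equation}
  Neighbours have equal weights, and so
  $\lambda^B_{jj'}/\hat v_{j'}=O(\gamma a_j/(\delta w_j))=O(\gamma)$.
  For small $\gamma$, each observation keeps at least half of each default share.

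  By \eqref{eq:dev}, the vector moved from $j'$ to $j$ is $\lambda^B_{jj'}q_{j'}$
  plus an error of size $O(\gamma^2a_j^2/(\delta w_j))=O(\gamma^2\sigma^2/\delta)$.
  The main term has defect zero in $j'$ and defect $\lambda^B_{jj'}(q_{j'}-q_j)$ in $j$.
  By \eqref{eq:local}, the main terms cancel $h_j^B$ for every interior $j$.
  All other categories have $a_j\le b_j$,
  and each cell takes part in at most $4d$ transfers. Consequently,
  \begin{equation}\label{eq:residual}
    |R_j^B|=O(\gamma b_j)\qquad\text{for all categories }j.
  \end{equation}

  The transfer from $j'$ to $j$ changes the average Brier loss on $B^+$ by
  \[
    \frac{\lambda^B_{jj'}}{\hat v_{j'}}
    \Bigl(\Sigma(S_{B^+}(f_{j'}))\,|q_{j'}-q_j|^2+2\langle h^{B^+}_{j'},q_{j'}-q_j\rangle\Bigr)
    =O\bigl(\lambda^B_{jj'}(s_{jj'}^2+\delta s_{jj'})\bigr).
  \]
  As $\delta\le s_{jj'}\le t_j$, \eqref{eq:lambda} and Lemma~\ref{lem:geometry}
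  bound the total change by $O(\sum_{j\text{ interior}}t_ja_j)=O(r)$.

  \emph{The global correction.}
  Suppose that this correction is made.
  By \eqref{eq:residual} and Lemma~\ref{lem:geometry}, $|\phi|=O(\gamma)$,
  and hence $|\Delta_j^B|=O(\gamma b_j)$.
  For small $\gamma$ this gives $|\langle u_i,\Delta_j^B\rangle|\le b_j/2=\rho_j/2$.
  So, whether or not the correction is made, no share is negative and none is reset.
  The correction changes the average loss by $O(\sum_j\rho_j)=O(r)$
  and the defect of category $j$ by $O(b_j)$.
  More precisely, it adds the vector $(\mathrm{Id}-F_B)\Delta_j^B$ to category $j$ on $B^{++}$.
  By \eqref{eq:Delta},
  \begin{equation}\label{eq:final}
    3T_jV_j=\sum_B\Bigl(R_j^B+T_j(\mathrm{Id}-F_B)\Delta_j^B\Bigr)=-\sum_BT_jF_B\Delta_j^B .
  \end{equation}
  If the correction is not made, $3T_jV_j=\sum_BR_j^B$.
  In both cases $|T_jV_j|=O(b_j)$.

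  \emph{Part (a).}
  By \eqref{eq:V} and Jensen's inequality,
  $\CE\le\Expect\sum_j|T_jV_j|=O(\epsilon)+O(\eta^2)=O(\epsilon)$.

  We turn to the regret.
  By the fact quoted above, and because projection onto $\PY$ does not increase the loss,
  $g$ has regret $O(N^{-2/3})=O(r)$.
  Unbiased rounding adds its variance, $O(r)$, to the loss.
  Replacing the rounded value on each primary cell by the mean of $e_Y$ on it can only help.
  Now fix pilot parts that satisfy \eqref{eq:good}.
  Passing from the means of the primary cells to the $\theta_j$ adds $O(r)$.
  With $\bar q_j:=S(f_j)/\Expect f_j(X)$, the default division has expected loss
  \[
    \sum_j\Expect f_j(X)|e_Y-\bar q_j|^2+\sum_j\Expect f_j(X)\,|\bar q_j-q_j|^2 .
  \]
  The first sum is at most $\sum_{\text{cells}}\Expect1_{G_j}(X)|e_Y-\theta_j|^2+O(r)$,
  because $\bar q_j$ minimizes the $j$th term and the reserves total $O(r)$.
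  For the second sum, note that
  $\Expect f_j(X)\,|\bar q_j-q_j|=|T_j(S(f_j)-\hat S_j)|$.
  By \eqref{eq:good}, its $j$th term is $O(\sigma^2)$ if $\Expect f_j(X)\ge\sigma^2$;
  otherwise that term is at most $2\sigma^2$.
  The second sum is therefore $O(r)$, by \eqref{eq:budget}.

  By \eqref{eq:V}, the expected loss of $P$ is the expectation of
  $\frac1{3N}\sum_{i,j}W_{ij}|e_{y_i}-q_j|^2$.
  On good data the corrections add $O(r)$ to this average.
  Bad data contribute $O(\eta^2)=O(r)$.
  Thus $\Reg=O(r)$.

  \emph{Part (c).}
  Let $\mu_j$ be the largest number such that $\mu_jq_j\le V_j$ coordinatewise.
  Draw $J$ as in Algorithm~\ref{alg}, and draw an independent uniform $\tau\in[0,1]$.
  For each $y\in\mathbf{Y}$, compute $V_J$ and $\mu_J$ with the test label postulated to be $y$, and set
  \[
    P_y:=\begin{cases}q_J&\text{if }\tau\le\mu_Jq_J^y/V_J^y\quad\text{(acceptance)}\\
      e_y&\text{otherwise}\quad\text{(rejection).}\end{cases}
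  \]
  The denominator is positive, since $V_J^y\ge W_{IJ}/(3N)$.
  For the true label, \eqref{eq:V} gives
  $\Prob(J=j,\,Y=y,\,\text{acceptance}\mid\mathcal{F})=\mu_jq_j^y$.
  So, given $\mathcal{F}$, $J$, and acceptance, the label has distribution $q_J=P_Y$.
  On rejection $P_Y=e_Y$.
  Hence the predictor is valid under every $Q$.

  Now let $\eta\le r$, let $Q$ be $\kappa$-informative, and fix $y$ and $I$.
  With the postulated label, the data are IID except for one overwritten label.
  If they are good and $\gamma$ is small, then $\|\hat M-M\|\le\kappa/4$.
  In that case the global correction is made and $\|M\hat M^{-1}-\mathrm{Id}\|\le1/2$,
  so Lemma~\ref{lem:inverse} applies conditionally on the pilot parts.
  Every row of $\hat M$ then has norm at least $\kappa/2$,
  so every label has frequency at least $\kappa/(2\sqrt K)$ in $D_2$.
  Since $f_j\ge b_j$ and $\hat v_j\le1$,
  all coordinates of $q_j$ are at least $b_j\kappa/(2\sqrt K)$.
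  At a coordinate $y'$ where $\mu_jq_j\le V_j$ is tight, \eqref{eq:final} gives
  \[
    \Sigma(V_j)-\mu_j=-\frac{(T_jV_j)^{y'}}{q_j^{y'}}=O\Bigl(\sum_B|F_B|\Bigr).
  \]
  As $W_{Ij}\le3NV_j^y$, the probability of rejection given good data is at most
  \[
    3N\sum_j(V_j^y-\mu_jq_j^y)\le3N\sum_j(\Sigma(V_j)-\mu_j)
    =O\Bigl(N\delta^{-d}\sum_B|F_B|\Bigr).
  \]
  By Lemma~\ref{lem:inverse}, the overall probability of rejection is
  $\eta^2+O(\delta^{-d}e^{-\nu N/64})$.
  This is $O(\eta)$ for large $A$, because $\delta\ge\eta$ and $N\ge A\ln(1/\eta)$.
  A union bound over $y$ proves (c).

  \emph{Part (b)} follows from (a) if $\eta\ge r$, and from (c) and \eqref{eq:sharp} otherwise.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

The notation of Sects.~\ref{sec:calibration} and~\ref{sec:analysis} is not used in this section.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Identify the affine hull of $\PY$ isometrically with $\mathbb{R}^d$,
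  with the origin at the uniform distribution, and let $\ell:=1/(4K^2)$.
  All points of $[-2\ell,2\ell]^d$ give probability at least $1/(2K)$ to each label.
  For two such points $\theta$ and $\theta'$,
  \begin{equation}\label{eq:chi}
    \chi^2(\theta\,\|\,\theta')\le2K|\theta-\theta'|^2 .
  \end{equation}

  In all our examples the object $X$ takes values in $[-\ell,\ell]^d$,
  has mean at the origin, and has covariance matrix with eigenvalues at least $\ell^2/(6K)$.
  The conditional distribution $\theta(x)$ of the label satisfies
  $\sup_x|\theta(x)-x|=O(\sqrt r)$.
  In the original coordinates, the eigenvalues of $\Expect XX^\top$
  are $1/K$ and those of this covariance matrix, and $\|M-\Expect XX^\top\|=O(\sqrt r)$.
  So all examples are $\kappa_0$-informative, with $\kappa_0:=\ell^2/(12K)$, when $r$ is small.

  \emph{Part (a).}
  Increasing $\eta$ if necessary, we may assume $12500\,r/\ell\le\eta\le\sqrt r$. Put
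  \[
    \delta:=250\sqrt r,\qquad a:=5\eta,\qquad t:=\delta^2/a,
  \]
  so that $\delta\le t\le\ell$.
  Let $G$ be the set of points of $[-\ell,\ell]^d$
  whose first $d-1$ coordinates are multiples of $\delta$
  and whose last coordinate is a multiple of $t$.
  Its size $m$ is of order $\delta^{1-d}/t$.
  Let $X$ be uniform on $G$; its coordinates are independent, with variances at least $\ell^2/6$.
  Let $v$ be the last basis vector of $\mathbb{R}^d$,
  and for $\xi\in\{-1,1\}^G$ let $\theta(x):=x+a\xi_xv$.

  The identity is an admissible transformation in the definition of regret.
  Hence, for every $\xi$, we have $\Expect|P-\theta(X)|^2\le r+a^2$, and so
  \[
    \Expect|P-X|^2\le2r+4a^2\le\delta^2/400 .
  \]
  Let $X'$ be the point of $G$ nearest to $P$, with ties broken in a fixed way.
  Then $|X-X'|\le2|P-X|$, which gives $\Prob(X'\ne X)\le0.01$.
  Use \eqref{eq:dual} with $\varphi(P):=v\sign\langle\theta(X')-P,v\rangle$.
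  Since $Y$ and $P$ are independent given $X$,
  \[
    \CE\ge\Expect\langle\varphi(P),\theta(X)-P\rangle
    \ge\Expect|\langle\theta(X')-P,v\rangle|-\Expect|\langle\theta(X)-\theta(X'),v\rangle| .
  \]
  If $X'\ne X$, then $|X-X'|\ge\delta$, and $|\langle X-X',v\rangle|$ is either $0$ or at least $t$.
  In this case
  \[
    |\langle\theta(X)-\theta(X'),v\rangle|
    \le|\langle X-X',v\rangle|+2\delta^2/t
    \le3|X-X'|^2/t\le12|P-X|^2/t .
  \]
  The subtracted expectation is therefore at most $0.03a$.
  If $X'=X$ and $\xi_X\langle P-X,v\rangle\le0$, then $|\langle\theta(X')-P,v\rangle|\ge a$. Thus
  \begin{equation}\label{eq:assouad}
    \CE\ge a\bigl(\Prob(\xi_X\langle P-X,v\rangle\le0)-0.04\bigr).
  \end{equation}

  Suppose $n\le m/(16Ka^2)$.
  By \eqref{eq:chi}, changing one sign $\xi_x$ changes the distribution of the training sequence
  by at most $8Ka^2n/m\le1/2$ in Kullback--Leibler divergence,
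  and so by at most $1/2$ in total variation.
  Averaged over uniformly random $\xi$, the probability in \eqref{eq:assouad} is then at least $1/4$.
  For some $\xi$ we obtain $\CE\ge0.21a>\eta$, a contradiction.
  Hence $n>m/(16Ka^2)$, which is of order $\delta^{-d-1}/a$, that is, of order $r^{-K/2}/\eta$.

  \emph{Parts (b) and (c).}
  Under $Q_0$, let $X$ be uniform on the sphere of radius $\ell$ in $\mathbb{R}^d$
  (two points if $d=1$) and let $\theta(x):=x$.
  Put $h:=(4/\ell+8)r$.
  For a unit vector $v$, let $Q_v$ have the same distribution of $X$ and
  \[
    \theta_v(x):=x-\bigl(\langle x,v\rangle-\ell+2h\bigr)_+v .
  \]
  Then $\langle\theta_v(x),v\rangle\le\ell-2h$ for all $x$.
  The functions $\theta_v$ and $\theta$ differ by at most $2h$,
  and only on a cap of probability $O(h^{(d-1)/2})$.
  By \eqref{eq:chi}, both $\chi^2$-divergences between $Q_0$ and $Q_v$
  are $O(h^{(d+3)/2})=O(r^{K/2+1})$.
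  The Cauchy--Schwarz inequality now gives, for every event $E$ determined by the predictor's output,
  \begin{equation}\label{eq:change}
    \Prob_0(E)\le e^{\Lambda}\sqrt{\Prob_v(E)},\qquad
    \Prob_v(E)\le e^{\Lambda}\sqrt{\Prob_0(E)},
  \end{equation}
  where $\Lambda:=C_2nr^{K/2+1}$ and $C_2$ depends only on $K$.

  We claim that, if $\Reg\le r$ under $Q_0$ and $\CE\le\zeta\le r$ under $Q_0$ and all $Q_v$, then
  \begin{equation}\label{eq:claim}
    e^{\Lambda}\ge c_1r^{d/2}\zeta^{-1/2}
  \end{equation}
  for some $c_1>0$ depending only on $K$.

  To prove this, let $\bar P:=\Expect_0(e_Y\mid P)=\Expect_0(X\mid P)$.
  Then $|\bar P|\le\ell$ and $\Expect_0|\bar P-P|\le\zeta$.
  The Bayes prediction $X$ is admissible in the definition of regret, and so
  \[
    r\ge\Expect_0|X-P|^2\ge\ell^2-\Expect_0|\bar P|^2\ge\ell\Expect_0(\ell-|\bar P|)
    \ge\ell\Bigl(\frac h2\Prob_0(|P|\le\ell-h/2)-\zeta\Bigr).
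  \]
  By the choice of $h$, this forces $\Prob_0(|P|>\ell-h/2)\ge1/2$.
  The event $\{|P|>\ell-h/2\}$ is covered by $O(h^{-(d-1)/2})$ events
  $E_v:=\{\langle P,v\rangle>\ell-h\}$:
  take $v$ in a net of the unit sphere with angular mesh $\sqrt{h/\ell}$.
  Under $Q_v$, \eqref{eq:dual} with $\varphi:=-v1_{E_v}$ gives $\zeta\ge h\Prob_v(E_v)$.
  By \eqref{eq:change},
  $1/2\le O(h^{-(d-1)/2})\,e^{\Lambda}\sqrt{\zeta/h}$, which is \eqref{eq:claim}.

  For (b), take $\zeta:=\eta\le r^K$.
  Then \eqref{eq:claim} gives $e^{\Lambda}\ge c_1\eta^{-1/(2K)}$,
  so $\Lambda\ge\ln(1/\eta)/(4K)$ for small $r$.

  For (c), we may assume $e^{\Lambda}\le\eta^{-1/4}$, as otherwise we are done.
  By \eqref{eq:change}, the output then fails to be sharp
  with probability at most $\eta^{1/4}$ under $Q_0$ and under every $Q_v$.
  By \eqref{eq:sharp}, the claim applies to $P:=P_1$ with $\zeta:=3\eta^{1/4}\le r$.
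  As $\eta\le r^{4K}$, it gives $e^{\Lambda}\ge c_1\eta^{-1/(8K)}/\sqrt3$,
  so $\Lambda\ge\ln(1/\eta)/(16K)$ for small $r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Annals of Statistics}, 33:1497--1537, 2005.

\bibitem{Blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{GPR}
C.~Gupta, A.~Podkopaev, and A.~Ramdas.
Distribution-free binary classification: prediction sets, confidence intervals and calibration.
In \emph{NeurIPS}, 2020. arXiv:2006.10564.

\bibitem{HTY}
L.~Hu, K.~Tian, and C.~Yang.
Optimal recalibration of an online predictor.
arXiv:2607.19689, 2026.

\bibitem{KF}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium.
In \emph{COLT}, 2004.

\bibitem{KT}
A.~P. Korostelev and A.~B. Tsybakov.
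\emph{Minimax Theory of Image Reconstruction}.
Springer, 1993.

\bibitem{Spencer}
J.~Spencer.
Balancing games.
\emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\bibitem{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{LA}
L.~van der Laan and A.~Alaa.
Generalized Venn and Venn-Abers calibration with applications in conformal prediction.
In \emph{ICML}, 2025. arXiv:2502.05676.

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem{VP}
V.~Vovk and I.~Petej.
Venn--Abers predictors.
In \emph{UAI}, 2014. arXiv:1211.0025.

\bibitem{VPF}
V.~Vovk, I.~Petej, and V.~Fedorova.
From conformal to probabilistic prediction.
arXiv preprint, June 2014.

\bibitem{ZE}
B.~Zadrozny and C.~Elkan.
Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers.
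In \emph{ICML}, 2001.

\end{thebibliography}

\end{document}
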